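# On the Attainable Form of the Cramér-Rao Inequality

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Suppose that $X_1,X_2,\ldots$ are independent observations from an unknown member of a family $\mathcal E=\{P_\theta;\theta\in\Theta\}$, and let $\gamma$ be a real function on $\Theta$. How small can the variance of an unbiased estimate of $\gamma$ be made when there are many observations? Can one estimate do this for all $\theta$?

For each sample size $n$ there are two exact formulas. Barankin (1949) computed the least variance $B_n(\theta)$ at a given point. Le Cam, in the report cited below as [LC], computed the minimax variance $m_n=\inf_T\sup_\theta \mathrm{Var}_\theta T$ of unbiased estimates as a supremum over pairs of mixtures. He found the formula intractable and had hoped that a usable structure would emerge from it. He also noted that the Cramér-Rao theory, which is tractable, supplies no upper bounds.

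We show that such a structure appears as $n\to\infty$. The limiting bound has the Cramér-Rao form. However, the tangent space must be defined by the *equations that the model satisfies*, that is by its unbiased estimates of zero, instead of the curves that it contains. On a finite sample space it is the Zariski tangent space.

Some of the results concern *tame* estimates. Tameness is a uniform integrability requirement. For a continuous parametric family and a fixed sample size it means that the second moment is continuous in $\theta$. The general results are these.

1. In every family, if $B_n(\theta)$ is finite for some $n$, then $nB_n(\theta)$ converges to a bound of this kind.

2. Suppose that $\mathcal E$ is separable for total variation and that $\gamma$ has a tame unbiased estimate. Then *one* sequence of unbiased estimates is asymptotically best among tame ones *at every* $\theta$. No smoothness, finite dimension or completeness is needed. If each likelihood ratio is bounded, the sequence reaches the limit of $nB_n(\theta)$ everywhere. Without separability or tameness, there is a sequence that is best almost everywhere for any given prior.

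3. If the likelihood ratios are uniformly bounded and some $m_n$ is finite, then $nm_n$ converges to the maximum of the bound over the setwise closure of $\mathcal E$. For dominated, setwise compact families the same holds for the minimax variance of tame estimates.

The tangent space can be computed in many cases. It is the ordinary one for all shift families on the line. For a normal vector with identity covariance and mean $(\theta,f(\theta))$, $f$ entire, it is the ordinary one exactly when $|f(z)|\le Ce^{C|z|^2}$. For a smooth one-parameter family that is typical in the sense of category, it is the whole nonparametric tangent space.

The theory of tame estimates also holds for sequential sampling with finite expected sample size. It then covers every functional that has a tame, uniformly asymptotically linear estimate with a polynomially small remainder. For these functionals, in separable families, it gives a semiparametric bound that is always attained. The usual bound need not be (Ritov and Bickel, 1990).

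At a fixed $n$, uniformly best unbiased estimates are tied to complete sufficient statistics (Lehmann and Scheffé, 1950; Bahadur, 1957). The closest asymptotic work known to us is that of Portnoy (1977). He used projections on sums to prove that such estimates are efficient in regular exponential families. Pfanzagl (1993) showed that they can be inefficient, and Messig and Strawderman (1993) gave curved families with complete statistics. Ideals of estimates of zero appear in Kagan and Palamodov (1967), and nonparametric classes are treated by Rüschendorf (1987). Later work on variance bounds includes Lenstra (2005), Espinasse and Rochet (2012), and Jung, Schmutzhard and Hlawatsch (2012). For linear functionals on convex models, Polyanskiy and Wu (2019) obtain the minimax risk up to constants. We know of no earlier determination of the limits above for general families. Our arguments give no rates of convergence.

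Section 2 defines the tangent spaces and finds the limit of Barankin's bound. Section 3 contains the constructions, of which the main one glues two estimates together. Sections 4 and 5 prove the attainment and minimax theorems. Sections 6 and 7 compute tangent spaces for samples of fixed size. Section 8 treats samples of random size.

## 2. Gradients and estimates of zero.

A *statistic* is a pair $(h,N)$, written $h$ for short. Here $N\ge1$ is a stopping time and $h$ is a real function of $X_1,\ldots,X_N$. Both may depend on an auxiliary random variable with known law. The statistic has *fixed size* if $N$ is constant, and in that case we always integrate the auxiliary variable out.

Let $L_{2,0}(P_\theta)$ be the space of square integrable functions with mean zero. For $g$ in this space put $G_n=\sum_{i\le n}g(X_i)$. If $E_\theta N<\infty$, Wald's identities give $E_\theta G_N=0$ and $E_\theta G_N^2=\|g\|^2E_\theta N$. If also $E_\theta h^2<\infty$, there is therefore a unique $D_\theta h\in L_{2,0}(P_\theta)$ such that
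$$\langle D_\theta h,g\rangle=E_\theta(hG_N)\quad\text{for all }g .$$
We call it the *gradient* of $h$ and write $\sigma_h^2(\theta)=\|D_\theta h\|^2$.

**Lemma 1** *The gradient is linear in $h$ and satisfies*
$$\sigma_h^2(\theta)\le E_\theta N\cdot \mathrm{Var}_\theta h .$$
*If $\varphi$ is a bounded function of $X_1,\ldots,X_m$ and $\tilde h$ is $h$ computed from $X_{m+1},X_{m+2},\ldots$, then*
$$D_\theta(\varphi\tilde h)=(E_\theta\varphi)\,D_\theta h+(E_\theta h)\,D_\theta\varphi .$$

**Proof** By optional stopping, $E_\theta(hG_N)$ is unchanged when $N$ is replaced by a larger integrable stopping time. This gives linearity. The inequality is Schwarz's, as in Wolfowitz (1947). For the last formula, split the sum of the $g(X_i)$ at $m$ and use independence.

**Definition 1** A statistic is *tame on* $A\subset\Theta$ if
$$\sup_{\theta\in A}E_\theta N<\infty\quad\text{and}\quad \lim_{c\to\infty}\sup_{\theta\in A}E_\theta\big[h^2;|h|>c\big]=0 .$$
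Fix sets $\Theta_1\subset\Theta_2\subset\cdots$ with union $\Theta$. A statistic is *tame* if it is tame on each $\Theta_j$.

Suppose that the $\Theta_j$ are compact and that $P_\theta$ is continuous in total variation. By Dini's theorem, a statistic of fixed size is then tame exactly when $E_\theta h^2$ is finite and continuous on each $\Theta_j$.

We shall often split a statistic that is tame on $A$ as
$$h=h'+h'',\qquad h'=h\,I[N\le m,\ |h|\le m]. \tag{1}$$
The part $h'$ is bounded and of fixed size $m$. Put $\tau=\sup_AE_\theta N$ and $\eta=\sup_AE_\theta(h'')^2$. Then $\eta\to0$ as $m\to\infty$, and $\|D_\theta h''\|^2\le\tau\eta$ on $A$.

Let $\mathcal K$ be a linear space of statistics that have gradients at $\theta$. Its *tangent space* at $\theta$ is
$$\{g\in L_{2,0}(P_\theta);\ \langle D_\theta u,g\rangle=0\text{ whenever }u\in\mathcal K\text{ and }E_tu=0\text{ for all }t\in\Theta\}.$$
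If $h\in\mathcal K$ is unbiased for $\gamma$, the projection $\psi_\theta$ of $D_\theta h$ on this space does not depend on $h$. The *bound* of the class is $\|\psi_\theta\|^2$. We use three classes.

| Class | Tangent space | Bound |
|---|---|---|
| Fixed size, integrable for all $P_t$, square integrable for $P_\theta$ | $\mathcal Z^B_\theta$ | $V^B(\theta)$ |
| Fixed size and tame | $\mathcal Z_\theta$ | $V(\theta)$ |
| Tame | $\mathcal Z^*_\theta$ | $V^*(\theta)$ |

The gradients of the unbiased estimates in $\mathcal K$ form an affine space whose closure has $\psi_\theta$ as its shortest element. With Lemma 1 this gives, for every unbiased $(T,N)$ in $\mathcal K$,
$$E_\theta N\cdot\mathrm{Var}_\theta T\ \ge\ \|\psi_\theta\|^2=\inf\{\sigma_h^2(\theta);\ h\in\mathcal K\text{ unbiased for }\gamma\}. \tag{2}$$

In the other direction, let $h$ have fixed size $m$. Symmetrizing $h$ preserves its gradient and does not increase its variance. For symmetric $h$ the gradient is $m\{E_\theta[h|X_1=x]-E_\theta h\}$. Let $U_n$ be the average of the symmetrized statistic over all subsamples of size $m$. By Hoeffding (1948) there are numbers $\delta_k\ge0$, with $m^2\delta_1=\sigma_h^2(\theta)$, such that
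$$\mathrm{Var}_\theta U_n=\sum_{k=1}^m\binom mk^2\binom nk^{-1}\delta_k,\qquad n\ge m.$$
Since $\binom mk/\binom nk\le(m/n)^k$, it follows that
$$n\,\mathrm{Var}_\theta U_n\le\sigma_h^2(\theta)+\frac{m^2}{n}\mathrm{Var}_\theta h. \tag{3}$$

**Theorem 1** *Let $\mathcal E$ be arbitrary and let $B_n(\theta)$ be finite for some $n$. Then $nB_n(\theta)\ge V^B(\theta)$ for all $n$, and $nB_n(\theta)\to V^B(\theta)$.*

*Suppose also that every $P_t$ has a square integrable density with respect to $P_\theta$. Then $g\in L_{2,0}(P_\theta)$ belongs to $\mathcal Z^B_\theta$ if and only if, for every $n$, the sum $G_n$ is a limit in $L_2(P_\theta^n)$ of functions*
$$c\int\frac{dP_t^n}{dP_\theta^n}\,(\mu-\nu)(dt),$$
*where $c$ is real and $\mu,\nu$ are probability measures with finite support.*

**Proof** The first part follows from (2) and (3). In the second, the estimates of zero of size $n$ form the orthogonal complement of the likelihood ratios. Thus $g\in\mathcal Z_\theta^B$ exactly when each $G_n$ lies in the closed span of those ratios. As $G_n$ has mean zero and the ratio for $t=\theta$ is one, the coefficients may be taken to have sum zero.

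Among the pairs of mixtures used in [LC], the limit therefore retains those whose difference is nearly additive in the observations.

Let $\mathcal T_\theta$ be the ordinary tangent space. This is the closed span of the scores of paths that start at $\theta$, stay in one $\Theta_j$, and are differentiable in quadratic mean. The ordinary Cramér-Rao bound is the squared norm of the projection of $D_\theta h$ on $\mathcal T_\theta$.

**Lemma 2** *Along such a path, with score $g$, the expectation of a tame $h$ has derivative $\langle D_\theta h,g\rangle$. Hence $\mathcal T_\theta\subset\mathcal Z^*_\theta\subset\mathcal Z_\theta$.*

**Proof** For a statistic of fixed size whose second moment is bounded along the path, the derivative formula is Lemma 2, Section 10 of [LC], applied to the product measures. This covers $h'$ in (1).

To treat $h''$, write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and let $H_N$ be the same distance between the laws of the stopped samples. Put $a_n=\int_{N>n}\sqrt{dP^ndQ^n}$. Then
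$$(1-H^2)a_n=a_{n+1}+\int_{N=n+1}\sqrt{dP^{n+1}dQ^{n+1}} .$$
Summing over $n$ gives $H_N^2=H^2\sum_{n\ge0} a_n\le\tau H^2$. By Schwarz's inequality,
$$|E_Ph''-E_Qh''|\le2\sqrt{2\eta}\,H_N. \tag{4}$$
The difference quotients of $Eh''$ along the path are thus $O(\sqrt\eta)$, and so is $\langle D_\theta h'',g\rangle$. Let $m\to\infty$.

**Remark** If $\mathcal Z_\theta\neq\mathcal T_\theta$, take a unit vector of $\mathcal Z_\theta$ orthogonal to $\mathcal T_\theta$ and a bounded $g$ close to it. For $\gamma(t)=E_tg$, the bound $V(\theta)$ is near one and the ordinary bound is near zero. Either the two bounds agree for all $\gamma$, or their ratio is unbounded.

## 3. Averaging and gluing.

In this section $E_\theta h^2$ and $E_\theta N$ are assumed finite for all $\theta$. Each construction preserves this property and preserves tameness on any set. Applied to statistics of fixed size, it yields statistics of fixed size.

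**Lemma 1** *Let $h$ be tame on $A$ and let $\epsilon\in(0,1)$. For all large $n$ there is a statistic $(T,N)$ with the same expectations as $h$, such that $N\ge(1-\epsilon)n$ and*
$$E_\theta N\le n,\qquad n\,\mathrm{Var}_\theta T\le\sigma_h^2(\theta)+\epsilon\qquad(\theta\in A).$$
*If $h$ has fixed size, one can take $N=n$.*

**Proof** For fixed size use (3). Otherwise split $h$ as in (1) and take $\delta\in(0,\epsilon)$. Form the average $U_{n_1}$ of $h'$ on the first $n_1=\lceil(1-\delta)n\rceil$ observations. Add the mean of $\lfloor(n-n_1)/\tau\rfloor$ independent copies of $h''$, computed from later observations.

The sum $T$ has the required expectations and sample size. Uniformly on $A$,
$$n\,\mathrm{Var}_\theta T\le\frac{(\sigma_h(\theta)+\sqrt{\tau\eta})^2}{1-\delta}+\frac{\tau\eta}{\delta}+o(1).$$
Since $\sigma_h$ is bounded on $A$, it suffices to choose first $\delta$ small and then $m$ large.

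Call a function on $\Theta$ a *polynomial* if it is the expectation of a bounded statistic of fixed size. Polynomials are bounded and continuous for total variation. They form an algebra, because statistics computed from disjoint observations can be multiplied.

**Lemma 2** *If $h$ is tame on $A$, then $\sigma_h^2$ is a uniform limit of polynomials on $A$.*

**Proof** By (1), $\sigma^2_{h'}\to\sigma^2_h$ uniformly on $A$. After symmetrizing $h'$,
$$\sigma^2_{h'}(\theta)=m^2\big\{E_\theta[h'(X_1,X_2,\ldots,X_m)\,h'(X_1,X_{m+1},\ldots,X_{2m-1})]-(E_\theta h')^2\big\},$$
which is a polynomial.

The limiting variance can thus itself be estimated. This makes it possible to choose between two estimates without creating any bias.

**Lemma 3** *Let $h_1$ and $h_2$ be unbiased for $\gamma$ on $\Theta$ and tame on $A$. For each $\epsilon>0$ there is an $h$, unbiased on $\Theta$ and tame on $A$, such that*
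$$\sigma_h^2\le\min(\sigma_{h_1}^2,\sigma_{h_2}^2)+2\epsilon\quad\text{on }A.$$

**Proof** Let $M>\epsilon$ bound both $\sigma^2_{h_i}$ on $A$. Take a polynomial $f$ within $\epsilon$ of $\sigma_{h_2}^2-\sigma_{h_1}^2$ on $A$, and let $c>\epsilon$ bound $|f|$. By Weierstrass's theorem there is an ordinary polynomial $q$ that maps $[-c,c]$ into $[0,1]$, with
$$q\ge1-\epsilon/M\ \text{ on }[\epsilon,c],\qquad q\le\epsilon/M\ \text{ on }[-c,-\epsilon].$$
Then $w=q(f)$ is the expectation of a bounded statistic $\varphi$ of fixed size. Let $\tilde u$ be $h_1-h_2$, computed from the observations that follow those used by $\varphi$. Put
$$h=h_2+\varphi\tilde u .$$
Since $\tilde u$ has mean zero and is independent of $\varphi$, the estimate $h$ is unbiased. By Lemma 1, Section 2, the gradient of $\varphi$ drops out:
$$D_\theta h=w(\theta)D_\theta h_1+(1-w(\theta))D_\theta h_2 .$$
Hence $\sigma_h^2\le w\sigma_{h_1}^2+(1-w)\sigma_{h_2}^2$. At points of $A$ where $|f|\le\epsilon$, the two $\sigma^2_{h_i}$ differ by at most $2\epsilon$. At the other points of $A$, the larger one has weight at most $\epsilon/M$. The inequality follows.

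**Proposition 1** *Let $A_1\subset A_2\subset\cdots$, and let $h_1,h_2,\ldots$ be unbiased for $\gamma$ and tame on every $A_j$. There are integers $j(n)\to\infty$ and, for large $n$, unbiased estimates $(T_n,N_n)$, tame on every $A_j$, with the following properties. For $j=j(n)$ one has $N_n\ge(1-1/j)n$ and*
$$E_\theta N_n\le n,\qquad n\,\mathrm{Var}_\theta T_n\le\min_{i\le j}\sigma_{h_i}^2(\theta)+\frac2j\qquad(\theta\in A_j).$$
*If the $h_i$ have fixed size, then $N_n=n$.*

**Proof** For each $j\ge2$, repeated use of Lemma 3 gives an unbiased estimate whose $\sigma^2$ is at most $\min_{i\le j}\sigma^2_{h_i}+1/j$ on $A_j$. Lemma 1 applies to it with $\epsilon=1/j$ for all $n\ge n_j$. Take the $n_j$ strictly increasing and set $j(n)=j$ for $n_j\le n<n_{j+1}$.

## 4. Estimates that are best at all points.

**Theorem 1** *Let $\mathcal E$ be separable for total variation, and let $\gamma$ have a tame unbiased estimate of fixed size. There are tame unbiased estimates $T_n(X_1,\ldots,X_n)$, defined for large $n$, such that for every $\theta$*
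$$n\,\mathrm{Var}_\theta T_n\to V(\theta),\qquad n\,E_\theta\Big[T_n-\gamma(\theta)-\frac1n\sum_{i\le n}\psi_\theta(X_i)\Big]^2\to0. \tag{5}$$
*No tame unbiased estimate of size $n$ has variance below $V(\theta)/n$.*

*If $\gamma$ is only assumed to have a tame unbiased estimate of random size, (5) holds with $V^*$ and the corresponding $\psi_\theta$ for tame unbiased estimates $(T_n,N_n)$. There are numbers $\epsilon_n\to0$ such that, for each $\theta$ and all large $n$, one has $E_\theta N_n\le n$ and $E_\theta|N_n-n|\le\epsilon_nn$.*

**Proof** We treat both cases together and write $V$ for the bound. The lower bound is (2).

By Lemma 2, Section 3, each $\sigma_h^2$ is continuous on $\Theta_j$ for total variation. For rational $r$, the set $\{\theta\in\Theta_j;V(\theta)<r\}$ is the union of the relatively open sets $\{\sigma_h^2<r\}$, where $h$ runs through the unbiased estimates in the class. By separability, countably many of these sets suffice. Collecting the estimates for all $j$ and $r$, we get a sequence with $\inf_i\sigma^2_{h_i}=V$ on $\Theta$.

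Apply Proposition 1, Section 3, with $A_j=\Theta_j$. Together with (2) it gives the first limit in (5). It also gives $E_\theta|N_n-n|\le2n/j(n)$ for large $n$.

Since $\langle D_\theta T_n,\psi_\theta\rangle=V(\theta)$,
$$nE_\theta\Big[T_n-\gamma(\theta)-\frac1n\sum_{i\le N_n}\psi_\theta(X_i)\Big]^2=n\,\mathrm{Var}_\theta T_n-2V(\theta)+V(\theta)\frac{E_\theta N_n}{n}\to0 .$$
The sums up to $N_n$ and up to $n$ differ in mean square by $V(\theta)E_\theta|N_n-n|=o(n)$. This proves the second limit.

**Corollary 1** *Let $\mathcal E$ be separable, and suppose that for each pair $(s,t)$ one has $P_s\le K(s,t)P_t$ with $K(s,t)$ finite. If $\gamma$ has an unbiased estimate of fixed size and finite variance, there are unbiased estimates $T_n$ of size $n$ with*
$$\lim_n n\,\mathrm{Var}_\theta T_n=\lim_n nB_n(\theta)\quad\text{for every }\theta .$$

**Proof** Fix $P_0\in\mathcal E$ and take $\Theta_j=\{\theta;\ P_0/j\le P_\theta\le jP_0\}$. A statistic of fixed size that is square integrable at one point is then tame. Hence $V=V^B$.

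Separability and tameness can both be dropped if one accepts an exceptional null set. Simons and Woodroofe (1983) proved a lower bound almost everywhere on the line. The following is an attainment result for an arbitrary parameter set.

**Theorem 2** *Let $\Pi$ be a probability measure on $\Theta$ for which the maps $\theta\mapsto P_\theta(A)$ are measurable. Let $\mathcal U$ be the class of unbiased estimates of $\gamma$ that have fixed size and finite variance at every $\theta$, and assume that it is not empty. There are $T_n\in\mathcal U$ of size $n$ such that, for every $S\in\mathcal U$ of any size $m$,*
$$\limsup_n n\,\mathrm{Var}_\theta T_n\le m\,\mathrm{Var}_\theta S\quad\text{for }\Pi\text{-almost all }\theta.$$

**Proof** The truncations used in Lemma 2, Section 3, show that each $\sigma_h^2$, $h\in\mathcal U$, is a pointwise limit of polynomials. It is therefore measurable. Choose $h_i\in\mathcal U$ such that $\inf_i\sigma_{h_i}^2$ is the essential infimum of all the $\sigma_h^2$.

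For each $i$ and $\theta$, $E_\theta[h_i^2;|h_i|>c]\to0$ as $c\to\infty$. Egorov's theorem gives increasing sets $A_j$, with $\Pi(A_j)\to1$, on which all the $h_i$ are tame. Apply Proposition 1, Section 3, and use $\sigma_S^2\le m\,\mathrm{Var}\,S$.

## 5. The limit of the minimax variance.

Here we take $\Theta_j=\Theta$ for all $j$. We give $\mathcal E$ the topology of setwise convergence. A family that is compact for total variation is dominated and setwise compact.

**Theorem 1** *Let $\mathcal E$ be dominated and setwise compact, and let $\gamma$ have a tame unbiased estimate of fixed size. Then*
$$n\inf_T\sup_\theta\mathrm{Var}_\theta T\to\max_\theta V(\theta),$$
*where $T$ runs through the tame unbiased estimates of size $n$. The same statement holds for tame estimates of random size with $\sup_\theta E_\theta N\le n$, with $V^*$ in place of $V$.*

**Proof** We first check that polynomials are continuous. By the Dunford-Pettis theorem, the densities with respect to a dominating probability measure $\lambda$ are uniformly integrable. So are their $m$-fold products. A bounded function of $m$ variables is a limit in $\lambda^m$-measure of uniformly bounded linear combinations of indicators of rectangles. Its expectation is therefore a uniform limit of setwise continuous functions.

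By Lemma 2, Section 3, each $\sigma_h^2$ is continuous. Hence $V$ is upper semicontinuous and has a maximum $v$. The open sets $\{\sigma_h^2<v+\epsilon\}$ cover $\mathcal E$, and finitely many suffice. Gluing the corresponding estimates gives an unbiased $h$ with $\sigma_h^2\le v+2\epsilon$ everywhere. Lemma 1, Section 3, now gives the upper bound, and (2) gives the lower one.

For Le Cam's quantity $m_n$, which places no restriction on the estimates, we obtain the following.

**Theorem 2**

*a) Suppose that $P_0/K\le P_\theta\le KP_0$ for all $\theta$, and that $m_n$ is finite for some $n$. Then $\gamma$ extends continuously to the setwise closure $\bar{\mathcal E}$, and $nm_n\to\max_{\bar{\mathcal E}}V$.*

*b) Under the assumptions of Theorem 1, suppose that at each $\theta$ the space $\mathcal Z_\theta$ equals $\mathcal Z^B_\theta$ or $\mathcal T_\theta$. Then $nm_n\to\max_\theta V(\theta)$.*

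**Proof** In (a) the closure is compact and satisfies the same inequalities. Every element of $L_2(P_0^n)$ is tame on it and has a continuous mean and variance. Passing to the closure therefore changes neither the unbiased estimates of finite variance nor their maximum variances. Apply Theorem 1.

In (b) only the lower bound needs proof. If $\mathcal Z_\theta=\mathcal Z_\theta^B$, then $nm_n\ge nB_n(\theta)\ge V(\theta)$. Suppose instead that $\mathcal Z_\theta=\mathcal T_\theta$. An unbiased $T$ with bounded variance has bounded second moment, since $\gamma$ is bounded. The derivative formula quoted in Lemma 2, Section 2, shows that $D_\theta T$ projects on $\mathcal T_\theta$ as $\psi_\theta$. Hence $n\,\mathrm{Var}_\theta T\ge V(\theta)$.

**Remark** Compactness alone is not enough. Let $P_0=\delta_0$ and $P_k=(1-k^{-2})\delta_0+k^{-2}\delta_k$ for $k\ge2$, with $\gamma(0)=0$ and $\gamma(k)=1/k$. An unbiased estimate must vanish on the sample $(0,\ldots,0)$. It follows that
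$$B_n(0)=0,\qquad B_n(k)=k^{-2}\frac{(1-k^{-2})^n}{1-(1-k^{-2})^n}.$$
Thus $nB_n\to0$ at every point, while $nm_n\ge\sup_k nB_n(k)\ge1$.

## 6. Some tangent spaces for samples of fixed size.

We keep $\Theta_j=\Theta$. Suppose first that the sample space $\mathcal X$ has $d+1$ points and that all the probabilities $p_\theta(x)$ are positive.

**Proposition 1** *One has $\mathcal Z_\theta=\mathcal Z_\theta^B$, and $g\in\mathcal Z_\theta$ exactly when the vector $gp_\theta$ is annihilated by the differential at $p_\theta$ of every polynomial in $p$ that vanishes on $\mathcal E$.*

*If $\mathcal E$ is a $C^1$ submanifold of dimension $k$, then $\mathcal Z_\theta=\mathcal T_\theta$ if and only if $d-k$ such polynomials have independent differentials along the simplex at $p_\theta$. In that case $\mathcal E$ coincides near $p_\theta$ with their zero set.*

**Proof** All statistics of fixed size are bounded. Their expectations are exactly the polynomials $F(p)$, and $E_\theta(hG_m)$ is the derivative of $F(p_\theta+sgp_\theta)$ at $s=0$. The rest follows by counting dimensions and by the implicit function theorem.

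For an example, let $L\subset\mathbb R^{\mathcal X}$ be a linear space containing the constants. Take the $p$ proportional to $p_0e^{\ell}$, with $\ell$ in an open subset of $L$. Every polynomial can be made homogeneous on the simplex, and distinct exponentials $e^{\alpha\cdot\ell}$ on $L$ are linearly independent. The homogeneous polynomials that vanish on the model are therefore spanned by the binomials
$$(p/p_0)^\alpha-(p/p_0)^{\beta},\qquad \alpha-\beta\in L^\perp\cap\mathbb Z^{\mathcal X}.$$
The derivative of such a binomial in the direction $gp_\theta$ is a positive multiple of $(\alpha-\beta)\cdot g$. Hence $\mathcal Z_\theta$ consists of the centered elements of the smallest *rational* subspace containing $L$. The family proportional to $e^{\theta x}$ reaches the ordinary bound on $\{0,1,2\}$. On $\{0,1,\sqrt2\}$ its bound is that of the full trinomial family.

For normal families, polynomials are replaced by entire functions. Let $\mathcal F_d$ be the class of entire functions on $\mathbb C^d$ that are real on $\mathbb R^d$ and satisfy $|F(z)|\le Ce^{C|z|^2}$ for some $C$.

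**Theorem 1** *Let $P_\theta=N(\theta,I)$, with $\Theta\subset\mathbb R^d$ compact. Then*
$$\mathcal Z_\theta=\mathcal Z_\theta^B=\{v\cdot(x-\theta);\ v\cdot\nabla F(\theta)=0\text{ for all }F\in\mathcal F_d\text{ that vanish on }\Theta\}.$$
*If some $B_n(\theta)$ is finite, then $\gamma$ has a tame unbiased estimate of fixed size, and $nm_n\to\max V$.*

**Proof** If $h\in L_2(P_\theta^m)$, its expectation under $N(z,I)^m$ extends to an entire function of $z$. By Schwarz's inequality it is bounded by $\|h\|\exp(m|z-\theta|^2/2)$, so it belongs to $\mathcal F_d$.

Conversely, let $F\in\mathcal F_d$ have constant $C$, and take $m>8C$. Let $h$ be the average of $F(\bar X_m+iW/\sqrt m)$ over a standard normal vector $W$. It is real, and its fourth moment is bounded on $\Theta$, so it is tame. Its expectation under $N(z,I)^m$ is $F(z)$, by the mean value property for a rotation invariant complex normal vector. The two classes thus have the same expectation functions.

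The Hermite polynomial $H_\alpha(X_1-\theta)$ has expectation $(z-\theta)^\alpha$. So does a suitable product of $|\alpha|$ coordinates of distinct vectors $X_i-\theta$. For $|\alpha|\ge2$ the difference is a tame estimate of zero with gradient $H_\alpha(x-\theta)$ at $\theta$. Both tangent spaces therefore contain only linear functions.

For $g=v\cdot(x-\theta)$, the number $\langle D_\theta h,g\rangle$ is the derivative of the expectation of $h$ in the direction $v$. This proves the formula. The limit follows from Theorem 2, Section 5.

**Corollary 1** *Let the mean be $(t,f(t))$, where $t$ ranges over a compact interval and $f$ is entire and real on the line. Let $\gamma(t)=t$. Then*
$$V(t)=\frac1{1+f'(t)^2}\ \text{ if }f\in\mathcal F_1,\qquad V(t)=1\ \text{ otherwise.}$$

**Proof** If $f\in\mathcal F_1$, the function $w-f(z)$ shows that $\mathcal Z=\mathcal T$.

Suppose that a nonzero $F\in\mathcal F_2$ vanishes on the curve, and that $f$ is not constant. Then $F(z,f(z))=0$ for all complex $z$. Choose $w_1\ne w_2$ such that neither $F(\cdot,w_i)$ is identically zero. By Jensen's formula, the equation $f(z)=w_i$ has $O(r^2)$ distinct solutions in $|z|\le r$.

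Let $\bar N(r,w_i)$ be the integrated counting function of these solutions, and $T(r)$ the Nevanlinna characteristic of $f$. The second main theorem (Hayman, 1964, Chapter 2) states that
$$T(r)\le\bar N(r,w_1)+\bar N(r,w_2)+O(\log(rT(r)))$$
outside a set of finite length. As $T$ is increasing, $T(r)=O(r^2)$. Since $\log\max_{|z|=r}|f|\le3T(2r)$, we get $f\in\mathcal F_1$.

For $f\notin\mathcal F_1$ the tangent space therefore contains both centered coordinates, and $V=1$.

Thus unbiased estimates make full use of the second coordinate when $f(t)=e^{t^2}$. When $f(t)=e^{t^3}$ they can make no use of it, at any sample size.

**Theorem 2** *Let $P_\theta$ be the translate by $\theta$ of an arbitrary probability measure $P$ on the line, with $\Theta$ a compact interval. If $P$ has finite Fisher information $I$, then $\mathcal Z_\theta$ is spanned by the score. Otherwise $\mathcal Z_\theta=\{0\}$.*

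*If $P$ has a density and $\gamma$ has a tame unbiased estimate of fixed size, then $nm_n$ tends to $\max\gamma'(\theta)^2/I$ in the first case and to zero in the second.*

**Proof** We may take $\theta=0$. Let $\chi$ be the characteristic function of $P$. For $g\in\mathcal Z_0$ put $\hat g(t)=\int e^{itx}g\,dP$.

If $\chi(t)=0$, then $e^{itX_1}$ estimates zero, and so $\hat g(t)=0$. If $\sum t_j=0$, then $\exp(i\sum t_jX_j)-\prod\chi(t_j)$ estimates zero. Hence $a=\hat g/\chi$ satisfies $\sum a(t_j)=0$ whenever $\sum t_j=0$ and no $\chi(t_j)$ vanishes.

Near the origin $a$ is thus continuous and additive, so that $a(t)=ct$ there. For any other $t$ with $\chi(t)\ne0$, use $t$ together with $k$ copies of $-t/k$, with $k$ large. We conclude that $\hat g(t)=ct\chi(t)$ for all $t$.

If $c=0$, then $g=0$. Otherwise the distributional derivative of $P$ is a multiple of the finite measure $gP$. Then $P$ has an absolutely continuous density $f$, and $f'/f$ is a multiple of $g$, so that $I<\infty$.

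Conversely, finite information implies differentiability in quadratic mean (Hájek, 1972), and the score then lies in $\mathcal Z_0$. In both cases $\mathcal Z_\theta=\mathcal T_\theta$. When $P$ has a density the family is compact for total variation, and Theorem 2, Section 5, applies.

For $\gamma(\theta)=\theta$, compare Stone's (1974) results on the Pitman estimate.

## 7. The case of a typical smooth family.

Let $\lambda$ be a probability measure on a compact metric space $\mathcal X$. Let $\mathcal S$ be the set of infinitely differentiable maps $\theta\mapsto p_\theta$ from $[0,1]$ to $C(\mathcal X)$ such that each $p_\theta$ is a strictly positive probability density for $\lambda$. With the $C^\infty$ topology, $\mathcal S$ is a Baire space. Its members have uniformly bounded likelihood ratios.

**Theorem 1** *For all families in a dense $G_\delta$ subset of $\mathcal S$, one has $\mathcal Z_\theta=\mathcal Z^B_\theta=L_{2,0}(P_\theta)$ at every $\theta$.*

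**Proof** Let $f_1,f_2,\ldots$ be dense among the continuous functions with integral one. For integers $m,i,K$, let $\mathcal S(m,i,K)$ be the set of families for which some $u\in L_2(\lambda^m)$ satisfies
$$\|u\|\le K,\qquad\langle u,f_i^{\otimes m}\rangle=1,\qquad\langle u,p_\theta^{\otimes m}\rangle=0\ \text{ for }\theta\in[0,1].$$
This set is closed, because balls of $L_2(\lambda^m)$ are weakly compact.

It also has no interior. Families that are polynomial in $\theta$ are dense in $\mathcal S$, by Bernstein's approximation. Given such a family, put
$$q_\theta=p_\theta+(\theta/2)^k(f_i-p_2),$$
where $p_2$ is the value of the polynomial at $\theta=2$. For large $k$ this belongs to $\mathcal S$, and it tends to $p$ as $k\to\infty$. If the polynomial $\langle u,q_\theta^{\otimes m}\rangle$ vanishes on $[0,1]$, it vanishes at $\theta=2$, where $q_2=f_i$. So $q\notin\mathcal S(m,i,K)$.

Take a family outside all these sets. Every square integrable estimate of zero $u$ of size $m$ then satisfies $\langle u,f^{\otimes m}\rangle=0$ for all continuous $f$ with integral one. Put $f=p_\theta(1+sg)$, with $g$ continuous and centered, and differentiate at $s=0$. Such $g$ are dense in $L_{2,0}(P_\theta)$, and so $D_\theta u=0$.

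In such a family no unbiased estimate of $E_\theta g$ improves on the sample mean, at any point or any fixed sample size, although the model has only one parameter.

## 8. Samples of random size.

With a fixed sample size, few functions have unbiased estimates. With a random size there are many more. Call a sequence of tame statistics $S_n$ of size $n$ *uniformly linear* for $\gamma$ if there are functions $\xi_\theta\in L_{2,0}(P_\theta)$ and an $\alpha>0$ such that, for each $j$,
$$\sup_{\theta\in\Theta_j}E_\theta\Big[S_n-\gamma(\theta)-\frac1n\sum_{i\le n}\xi_\theta(X_i)\Big]^2=O(n^{-1-\alpha}).$$
The $S_n$ need not be unbiased. The construction in the next lemma is that of Rhee and Glynn (2015) and Blanchet and Glynn (2015).

**Lemma 1** *If such a sequence exists, $\gamma$ has a tame unbiased estimate $h$ with $D_\theta h=\xi_\theta$ for all $\theta$.*

**Proof** Let $\Delta_0=S_1$. For $k\ge1$, let $\Delta_k$ be $S_{2^k}$ minus the average of $S_{2^{k-1}}$ over the two halves of the sample. The linear terms cancel, so that $E_\theta\Delta_k^2=O(2^{-k(1+\alpha)})$ on $\Theta_j$.

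Draw an integer $\kappa$ with probabilities $\pi_k$ proportional to $2^{-k(1+\alpha/2)}$. Put $N=2^\kappa$ and $h=\Delta_\kappa/\pi_\kappa$. Then $EN<\infty$, and $E_\theta[h^2;\kappa>K]=O(2^{-K\alpha/2})$ on $\Theta_j$. Hence $h$ is tame.

By telescoping, $hI[\kappa\le K]$ has the expectation and the gradient of $S_{2^K}$. These tend to $\gamma(\theta)$ and, by Lemma 1, Section 2, to $\xi_\theta$.

**Theorem 1** *Let $\mathcal E$ be separable for total variation, and let $\gamma$ have a uniformly linear sequence of estimates. Every such sequence has asymptotic variance at least $V^*(\theta)$ at each $\theta$. Moreover, there are estimates $\hat\gamma_n(X_1,\ldots,X_n)$ such that, under every $P_\theta$,*
$$\sqrt n\,(\hat\gamma_n-\gamma(\theta))=\frac1{\sqrt n}\sum_{i\le n}\psi_\theta(X_i)+o_P(1),\qquad\|\psi_\theta\|^2=V^*(\theta).$$

**Proof** Lemma 1 and (2) give $\|\xi_\theta\|^2\ge V^*(\theta)$. Take the $(T_n,N_n)$ and $\epsilon_n$ of Theorem 1, Section 4. Let $n'$ be the largest integer with $n'(1+\sqrt{\epsilon_{n'}})\le n$. Put $\hat\gamma_n=T_{n'}$ if $N_{n'}\le n$, and $\hat\gamma_n=0$ otherwise. Then $n'/n\to1$, and the second case has probability at most $\sqrt{\epsilon_{n'}}$ for large $n$. Now use (5).

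**Note** The remainder of $\hat\gamma_n$ is not claimed to be uniformly or polynomially small.

In smooth parametric families a random sample size removes the obstructions of Sections 6 and 7. For the rest of the section $\Theta_j=\Theta$.

**Theorem 2** *Let $\Theta$ be a compact cube in $\mathbb R^k$. On a neighborhood of $\Theta$, let the family be one to one and differentiable in quadratic mean, with nonsingular information. Let $E_\theta g$ be of class $C^2$ there for each bounded $g$. Then $\mathcal Z_\theta^*=\mathcal T_\theta$ for all $\theta\in\Theta$, and every $\gamma$ of class $C^2$ has a tame unbiased estimate.*

**Proof** Near each point, $k$ bounded functions have expectations with an invertible Jacobian. Each pair of distinct points is separated by the expectation of a bounded function. By compactness there is a bounded $b:\mathcal X\to\mathbb R^d$ for which $\beta(\theta)=E_\theta b$ is a one to one immersion on $\Theta$. Gluing local left inverses by a partition of unity gives a $C^2$ map $R:\mathbb R^d\to\mathbb R^k$ with $R(\beta(\theta))=\theta$ on $\Theta$.

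Let $\Gamma$ be of class $C^2$ near $\Theta$, and extend it to $\mathbb R^k$ with a cutoff. Let $\bar b_n$ be the sample mean of $b$. By Taylor's formula, $\Gamma(R(\bar b_n))$ is uniformly linear for $\Gamma$, with
$$\xi_\theta=\nabla\Gamma(\theta)\cdot R'(\beta(\theta))(b-\beta(\theta)).$$
Lemma 1 proves the last assertion.

Now take $\Gamma(\theta)=E_\theta g$ with $g$ bounded. It also has the unbiased estimate $g(X_1)$. Hence, for $z\in\mathcal Z^*_\theta$,
$$\langle g,z\rangle=\nabla\Gamma(\theta)\cdot v=\langle g,v\cdot\dot\ell_\theta\rangle,\qquad v=R'(\beta(\theta))E_\theta(bz),$$
where $\dot\ell_\theta$ is the score vector. Since $v$ does not depend on $g$, we get $z=v\cdot\dot\ell_\theta\in\mathcal T_\theta$.

In infinite dimensions $\mathcal Z^*$ can be larger than $\mathcal T$. The last example shows that it detects the smoothness threshold $1/4$ found by Bickel and Ritov (1988) for quadratic functionals. The estimate and the mixture used below are the standard ones for such problems; see also Robins et al. (2009).

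Observe $(W,Y,Y')$, where $W$ is uniform on $[0,1]$. Given $W$, the variables $Y,Y'\in\{-1,1\}$ are independent with common mean $a(W)$. Let $\Pi_k$ denote averaging over $k$ equal intervals. For $s>0$, let $\Theta$ consist of the functions $a$ such that $|a|\le1/2$ and $\|a-\Pi_ka\|_2\le k^{-s}$ for $k=1,2,4,\ldots$ Take
$$\gamma(a)=\int a^2=E_a(YY').$$
Since $\gamma(a)=O(H^2(P_a,P_0))$, the ordinary bound at $a=0$ is zero for every $s$.

**Proposition 1** *In this family $V^*(0)=0$ if $s>1/4$, and $V^*(0)=1$ if $s\le1/4$.*

**Proof** Let $s>1/4$. Average the statistic $kY_1Y_2\,I[W_1,W_2\text{ in the same interval}]$ over all pairs of observations. Its expectation is $\|\Pi_ka\|_2^2$. By Hoeffding's decomposition, the remainder for $\xi_a=2(ya(w)-\gamma(a))$ has mean square
$$O(k^{-4s}+k^{-2s}/n+k/n^2).$$
With $k$ a power of two of order $n^{\rho}$, $1/(4s)<\rho<1$, the sequence is uniformly linear. As $\xi_0=0$, we get $V^*(0)=0$.

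Let $s\le1/4$. The estimate $YY'$ shows that $V^*(0)\le1$. It remains to prove that $\langle D_0h,yy'\rangle=1$ for every tame unbiased $h$.

Let $k$ be a power of two and $\delta=\frac12k^{-1/4}$. Give $a$ the values $\pm\delta$ on the $k$ intervals, with independent fair signs. These functions belong to $\Theta$. If $M$ is the resulting law of the observations, then $E_Mh-E_0h=\delta^2$.

Split $h$ as in (1). Except with probability at most $m^2/k=16m^2\delta^4$, the first $m$ observations fall in distinct intervals. On that event $M$ has density $\prod_{i\le m}(1+\delta^2y_iy_i')$ with respect to $P_0^m$. For fixed $m$, therefore,
$$E_Mh'-E_0h'=\delta^2\langle D_0h',yy'\rangle+O(\delta^4). \tag{6}$$

We claim that the samples stopped at $N$ satisfy $H_N^2(M,P_0)\le C\delta^4$, with $C$ depending only on $\tau$. At a given time let $n_j$ be the number of observations in the $j$th interval, and put $Q=\sum n_j^2$. The posterior mean $e_j$ of the $j$th sign satisfies
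$$|e_j|\le2n_j\,\mathrm{artanh}\,\delta\le4\delta n_j .$$
Under $M$ the next observation has conditional density $q=1+\delta^2yy'+\delta e_j(y+y')\ge1/4$ on that interval. The Kullback divergence of $P_0$ from this law is at most
$$\int\frac{(q-1)^2}{q}\,dP_0\le4\delta^4(1+32Q/k).$$

Let $N'$ be the smallest of $N$, $k$, and the first time that $Q>3k$. By the chain rule, the divergence between the samples stopped at $N'$ is at most $388\tau\delta^4$. This also bounds $H^2_{N'}$.

At time $k$, the quantity $(Q-k)/2$ counts the pairs of observations that share an interval. These events are pairwise independent, so the count has mean and variance at most $k/2$. By Chebyshev's inequality, $Q$ exceeds $3k$ with probability at most $2/k$. Thus $N'<N$ has probability at most $(\tau+2)/k$ under both laws. The two stopped samples agree off that event, and so
$$H_N^2\le H_{N'}^2+(\tau+2)/k .$$
Since $1/k=16\delta^4$, this proves the claim.

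By (4), $|E_Mh''-E_0h''|\le2\sqrt{2C\eta}\,\delta^2$. Combine this with (6), divide by $\delta^2$ and let $k\to\infty$. This gives
$$|1-\langle D_0h',yy'\rangle|\le2\sqrt{2C\eta}.$$
Letting $m\to\infty$ completes the proof.

## References

Bahadur, R.R. (1957). On unbiased estimates of uniformly minimum variance. *Sankhyā* **18**, 211-224.

Barankin, E.W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20**, 477-501.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381-393.

Blanchet, J. and Glynn, P.W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proc. Winter Simulation Conference*, 3656-3667.

Espinasse, T. and Rochet, P. (2012). A Cramér-Rao inequality for non differentiable models. arXiv:1204.2763.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Sixth Berkeley Symposium, Vol. 1*, 175-194.

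Hayman, W.K. (1964). *Meromorphic Functions.* Clarendon Press.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293-325.

Jung, A., Schmutzhard, S. and Hlawatsch, F. (2012). The RKHS approach to minimum variance estimation revisited: variance bounds, sufficient statistics, and exponential families. arXiv:1210.6516.

Kagan, A.M. and Palamodov, V.P. (1967). Incomplete exponential families and unbiased minimum variance estimates, I. *Theory Probab. Appl.* **12**, 36-46.

Le Cam, L. [LC]. On the variance of estimates with prescribed expectations. Report, University of California, Berkeley.

Lehmann, E.L. and Scheffé, H. (1950). Completeness, similar regions and unbiased estimation. *Sankhyā* **10**, 305-340.

Lenstra, A.J. (2005). Cramér-Rao revisited. *Bernoulli* **11**, 263-282.

Messig, M.A. and Strawderman, W.E. (1993). Minimal sufficiency and completeness for dichotomous quantal response models. *Ann. Statist.* **21**, 2149-2157.

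Pfanzagl, J. (1993). Sequences of optimal unbiased estimators need not be asymptotically optimal. *Scand. J. Statist.* **20**, 73-76.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Portnoy, S. (1977). Asymptotic efficiency of minimum variance unbiased estimators. *Ann. Statist.* **5**, 522-529.

Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026-1043.

Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925-938.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305-1321.

Rüschendorf, L. (1987). Unbiased estimation in nonparametric classes of distributions. *Statist. Decisions* **5**, 89-104.

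Simons, G. and Woodroofe, M. (1983). The Cramér-Rao inequality holds almost everywhere. *Recent Advances in Statistics*, 69-93.

Stone, C.J. (1974). Asymptotic properties of estimators of a location parameter. *Ann. Statist.* **2**, 1127-1137.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* **18**, 215-230.
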